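# A Short Proof of the Contract Reformulation Theorem for Systemic Cyber Risk Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** The owner of an enterprise network who hires a security professional observes the network's risk, but not the effort spent on reducing it. The main theorem of Chen, Zhu and Başar turns the owner's contract design problem into a stochastic optimal control problem. We prove it by one orthogonal projection. The projected part of the agent's cost determines the effect of a deviation through the Itô isometry. The remainder is orthogonal to likelihood ratios, and therefore vanishes. The proof invokes no martingale representation theorem, backward equation or dynamic programming principle. We work in the weak formulation, with bounded, positive, continuous and locally Lipschitz volatility, and with moment conditions on contracts. When the terminal payment may have either sign, we obtain the theorem in its original form. When it must be nonnegative, the agent's initial cost has to be optimized as well, and an example shows that this correction is necessary.

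**Keywords** Systemic Risk · Dynamic Contracts · Moral Hazard · Likelihood Ratios · Itô Isometry

## 1 Introduction

Cyber risk spreads along the links of an enterprise network, and containing it is often delegated to a specialist. The owner (the principal) can tie the pay of this risk manager (the agent) to the observed risk, but not to his effort. The owner thus faces a bi-level problem, in which each path-dependent contract poses a new control problem for the agent.

Chen, Zhu and Başar [2] reduce the two levels to one. By their Theorem 2, the principal may instead control a diffusion with one extra state. The controls are the payment rate and a sensitivity process $\zeta$. The reduction rests on their Theorem 1, which characterizes incentive compatible effort by a pointwise maximization. They derive these results from a continuation value, the martingale representation theorem, an Itô expansion of the agent's income, and a Hamilton–Jacobi–Bellman equation.

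We start from the fact that the likelihood ratio of a deviation is one plus a stochastic integral. Project the agent's realized cost onto the stochastic integrals, and call the rescaled integrand $\zeta$. The residual is then orthogonal to the likelihood ratios. This one fact has two uses. It shows that $\zeta$ determines the gain from deviating. Applied to deterministic changes of drift, it also shows that the residual is zero, so that $\zeta$ determines the contract.

The contributions are the following.

1. We give a self-contained proof of both theorems, consisting of Lemma 1 and the proofs of Theorems 1 and 2 below. It covers path-dependent contracts, intermediate payments and a risk-averse agent. The volatility need not be bounded away from zero.
2. We make explicit the conditions left tacit in [2]: weak solutions, a continuous and locally Lipschitz volatility, and the moment conditions of Definition 1.
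3. We show that fixing the agent's initial cost at its reservation level is correct for payments of either sign, and can fail for nonnegative payments. Our theorem covers both cases.

### 1.1 Related Work

Continuous-time contracting goes back to Holmström and Milgrom [7] and Schättler and Sung [15]. We know of two established proofs of reductions of this kind.

The first is Sannikov's martingale argument [14, Propositions 1 and 2]; see also [11]. It is the closest to ours and the simplest earlier proof known to us. One represents the continuation value under the recommended effort and computes its drift under a deviation. A complete version for the present model needs three inputs:

- the Brownian representation theorem;
- its transfer to the agent's measure, whose Brownian motion need not generate the observations ([6]; see also [8, Lemma 3.1]);
- an estimate showing that the resulting integral is a true martingale under each deviation.

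The second proof solves a backward stochastic differential equation. It is due to Cvitanić, Possamaï and Touzi [4] and is the route followed in recent work [9, 16]. It extends to volatility control, where Chiusolo and Hubert [3] have simplified it. Ekren and Nadtochiy [5] avoid martingale representation, but their reduction is in discrete time and uses random fields as controls.

Our Lemma 1 replaces all three inputs of the first proof, and no continuation value is introduced. The saving lies in this arrangement, and the ingredients have precedents. The identity (8) below is the integrated form of Sannikov's drift computation. The representation in Lemma 1 is known [6], and we obtain it by adapting the classical argument that exponentials are total [13, Chapter V, §3]. Pairing a functional with a Girsanov density to identify its integrand goes back to Bismut [1]. Williams [17] uses the density as a state variable in contracting. Léonard [10] replaces martingale representation by Riesz representation in Girsanov theory.

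### 1.2 Organization of the Paper

Section 2 states the model. Section 3 analyzes the agent's incentives. Section 4 proves the reformulation and discusses its scope and consequences. Section 5 gives the example with nonnegative payments, and Section 6 concludes.

## 2 Problem Formulation

This section recalls the model of [2] and specifies the admissible contracts.

### 2.1 Systemic Cyber Risk Model

The risk $Y_t\in\mathbb R^N$ of the $N$ nodes follows

$$dY_t=(AY_t-E_t)\,dt+\Sigma_t(Y_t)\,dB_t,\qquad Y_0=y_0,\qquad 0\le t\le T. \tag{1}$$

The effort $E_t$ lies in a compact set $\mathcal E\subset\mathbb R_+^N$. We abbreviate $\Sigma_t(Y_t)$ to $\Sigma_t$.

**Assumption 1.** The matrix $\Sigma_t(y)$ is diagonal with positive entries and is bounded. It is continuous in $(t,y)$, and locally Lipschitz in $y$ uniformly in $t$.

The first sentence is the hypothesis of [2]. The second ensures well-posedness, which [2] takes for granted.

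As in [4, 14], we read (1) in the weak sense. Let $B^0$ be a Brownian motion under $\mathbb P^0$, and let $Y$ be the strong solution of $dY_t=AY_t\,dt+\Sigma_t\,dB^0_t$ from $y_0$. Since $\Sigma$ is invertible, $Y$ and $B^0$ generate the same augmented filtration $(\mathcal Y_t)$. Processes are progressively measurable for this filtration unless stated otherwise. An *effort* is an $\mathcal E$-valued process.

If $\Sigma^{-1}$ is bounded, put $\tau_n=T$. Otherwise put $\tau_n=T\wedge\inf\{t:|Y_t-y_0|\ge n\}$. In both cases $\Sigma_t^{-1}$ is bounded on $[0,\tau_n]$, and the events $G_n=\{\tau_n=T\}$ increase to the whole space. Write

$$Z_t(\theta)=\exp\Big(\int_0^t\theta_s^{\mathsf T}dB_s^0-\frac12\int_0^t|\theta_s|^2ds\Big),\qquad d\mathbb P^E=Z_T(-\Sigma^{-1}E)\,d\mathbb P^0 .$$

The measure $\mathbb P^E$ is a probability. Indeed, its density stopped at $\tau_n$ has mean one. Under the corresponding measure, Gronwall's and Doob's inequalities bound the second moment of $\sup_t|Y_t|$ uniformly in $n$. Hence $1\ge\mathbb P^E(G_n)\ge1-C/n^2$.

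By Girsanov's theorem, $B^E=B^0+\int_0^\cdot\Sigma_t^{-1}E_t\,dt$ is a $\mathbb P^E$-Brownian motion, and (1) holds with $B=B^E$. All the measures $\mathbb P^E$ have the same null sets.

### 2.2 Principal-Agent Model

A *contract* consists of a payment process $p$ with values in a compact set $\mathcal P\subset\mathbb R_+$ and a $\mathcal Y_T$-measurable terminal payment $c_T\in\mathcal I$. We allow both $\mathcal I=\mathbb R$ and $\mathcal I=\mathbb R_+$, because [2] introduces $c_T$ as nonnegative but imposes no sign constraint in its reformulation. Put

$$\xi=h_A\Big(c_T+\int_0^Tp_t\,dt\Big).$$

With discount rate $r\ge0$, the costs of the agent and the principal are

$$J_A(E)=\mathbb E^E[U^E],\qquad U^E=\int_0^Te^{-rt}f_A(t,p_t,E_t)\,dt+e^{-rT}\xi,$$

$$J_P(E)=\mathbb E^E\Big[\int_0^Te^{-rt}f_P(t,Y_t,p_t)\,dt+e^{-rT}\big(c_T+h_P(Y_T)\big)\Big].$$

**Assumption 2.** The function $f_A$ is continuous on $[0,T]\times\mathcal P\times\mathcal E$. The function $h_A:\mathcal I\to\mathbb R$ is continuous, convex and strictly decreasing. The terms of $J_P$ involving $f_P$ and $h_P$ are integrable under every effort.

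The further differentiability, monotonicity and strict convexity assumed in [2] are not needed for Theorems 1 and 2.

**Definition 1 (Admissibility).** A *design* $(p,c_T,E^*)$ is a contract together with a recommended effort. It is admissible if

- **(A1)** $\xi\in L^2(\mathbb P^{E^*})$, and
- **(A2)** in case $\Sigma^{-1}$ is unbounded, $\sup_E\mathbb E^E[(\xi^+)^q]<\infty$ for some $q>1$.

Condition (A2) is a one-sided form of the moment condition of [4]. It holds automatically when $h_A\le0$. Section 4.2 relaxes (A1). By convexity of $h_A$, the payment $c_T$ is bounded below by an affine function of $\xi$, so $J_P(E^*)\in(-\infty,\infty]$ is well defined.

**Definition 2 (Incentive Compatibility and Individual Rationality).** A design is incentive compatible (IC) if $J_A(E^*)\le J_A(E)$ for every effort $E$. It is individually rational (IR) if $J_A(E^*)\le\underline J_A$, where $\underline J_A$ is a given constant.

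The principal's problem is

$$\text{(O-P)}:\qquad\text{minimize }J_P(E^*)\text{ over admissible designs that are IC and IR.}$$

### 2.3 Overview of the Method

We fix $E^*$ and work in the Hilbert space $L^2(\mathbb P^{E^*})$. Besides Itô's formula, the Itô isometry and orthogonal projection, the main proof uses uniqueness for Laplace transforms: a finite signed measure on $\mathbb R^k$ is zero if its two-sided Laplace transform converges absolutely and vanishes everywhere. The stopping times $\tau_n$ serve only to handle unbounded $\Sigma^{-1}$.

## 3 Analysis of the Risk Manager's Incentives

We first find the form of the terminal payment and then decide when it is IC. Fix an effort $E^*$, not assumed optimal. Write $\mathbb P,\mathbb E,B$ for $\mathbb P^{E^*},\mathbb E^{E^*},B^{E^*}$, and put $\lambda=\Sigma^{-1}E^*$. Let $\mathbb H^2$ be the space of $\mathbb R^N$-valued processes $z$ with $\mathbb E\int_0^T|z_t|^2dt<\infty$.

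### 3.1 Form of the Terminal Payment

For a bounded process $\theta$, consider the likelihood ratio

$$L_t(\theta)=\frac{Z_t(\theta-\lambda)}{Z_t(-\lambda)}=\exp\Big(\int_0^t\theta_s^{\mathsf T}dB_s-\frac12\int_0^t|\theta_s|^2ds\Big)=1+\int_0^tL_s(\theta)\,\theta_s^{\mathsf T}dB_s. \tag{2}$$

It is a square-integrable martingale, because $L_t(\theta)^2\le e^{T\|\theta\|_\infty^2}L_t(2\theta)$ and $\mathbb EL_t(2\theta)\le1$.

**Lemma 1.** *For every $\mathcal Y_T$-measurable $U\in L^2(\mathbb P)$ there is a unique $z\in\mathbb H^2$ such that*

$$U=\mathbb EU+\int_0^Tz_t^{\mathsf T}dB_t. \tag{3}$$

*For every bounded process $\theta$, it satisfies*

$$\mathbb E[L_T(\theta)U]=\mathbb EU+\mathbb E\int_0^TL_t(\theta)\,\theta_t^{\mathsf T}z_t\,dt. \tag{4}$$

*Proof.* By the isometry, the integrals of elements of $\mathbb H^2$ form a closed subspace of $L^2(\mathbb P)$, and each integral determines its integrand. Let $\int_0^Tz^{\mathsf T}dB$ be the projection of $U$ on this subspace. The residual $R=U-\mathbb EU-\int_0^Tz^{\mathsf T}dB$ is orthogonal to constants and to integrals. By (2), it is orthogonal to every $L_T(\theta)$. The isometry now gives (4).

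It remains to show that $R=0$. Let $g$ be a deterministic step function, let $\tau=\tau_n$, and take $\theta=(\lambda+g)\mathbf 1_{[0,\tau]}$. Then $L_T(\theta)=Z_\tau(g)/Z_\tau(-\lambda)$. With $R_\tau=\mathbb E[R\mid\mathcal Y_\tau]$, orthogonality reads

$$0=\mathbb E[R_\tau L_T(\theta)]=\mathbb E^0[R_\tau Z_\tau(g)]=\mathbb E^0[R_\tau Z_T(g)].$$

The last two equalities also hold for $|R_\tau|$, so these expectations converge absolutely. As $g$ varies, this says that every finite vector of increments of $B^0$ has zero Laplace transform under the signed measure $R_\tau\,d\mathbb P^0$. The increments generate $\mathcal Y_T$ up to null sets, so $R_\tau=0$. Finally, $R=R_{\tau_n}$ on $G_n$, and hence $R=0$. ∎

Given an admissible design, apply the lemma to $U=U^{E^*}$. Define the *sensitivity* $\zeta$ by $z_t=e^{-rt}\Sigma_t\zeta_t$. With $w=J_A(E^*)$, equation (3) becomes

$$e^{-rT}\xi=w-\int_0^Te^{-rt}f_A(t,p_t,E_t^*)\,dt+\int_0^Te^{-rt}\zeta_t^{\mathsf T}\Sigma_t\,dB_t. \tag{5}$$

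Equivalently, $\xi=h_T$, where

$$dh_t=\big(rh_t-f_A(t,p_t,E_t^*)\big)dt+\zeta_t^{\mathsf T}\Sigma_t\,dB_t,\qquad h_0=w. \tag{6}$$

*Remark.* The principal can compute $h$, since $\Sigma_t\,dB_t=dY_t-AY_t\,dt+E_t^*\,dt$. The payment process of [2, Lemma 3] is the Itô expansion of $h_A^{-1}(h_t)-\int_0^tp_s\,ds$. Only its terminal value is paid, so we do not need the expansion.

### 3.2 Incentive Compatibility

**Theorem 1.** *Under Assumptions 1 and 2, an admissible design with sensitivity $\zeta$ is IC if and only if*

$$E_t^*\in\operatorname*{arg\,max}_{a\in\mathcal E}H_t(a)\quad dt\otimes d\mathbb P\text{-a.e.},\qquad\text{where }H_t(a)=\zeta_t^{\mathsf T}a-f_A(t,p_t,a). \tag{7}$$

*Proof.* Let $E$ be an effort that equals $E^*$ after some $\tau_n$. Then $\theta=\Sigma^{-1}(E^*-E)$ is bounded, and $L=L(\theta)$ is the density process of $\mathbb P^E$ with respect to $\mathbb P$. Therefore

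$$J_A(E)=\mathbb E[L_TU^{E^*}]+\mathbb E\int_0^Te^{-rt}L_t\big(f_A(t,p_t,E_t)-f_A(t,p_t,E_t^*)\big)dt.$$

Since $\theta_t^{\mathsf T}z_t=e^{-rt}\zeta_t^{\mathsf T}(E_t^*-E_t)$, equation (4) gives

$$J_A(E)-J_A(E^*)=\mathbb E\int_0^Te^{-rt}L_t\big(H_t(E_t^*)-H_t(E_t)\big)dt. \tag{8}$$

Suppose the design is IC. Fix $a\in\mathcal E$ and $n$. Let $E=a$ on $S=\{t\le\tau_n,\ H_t(a)>H_t(E_t^*)\}$, and let $E=E^*$ elsewhere. The integrand in (8) is negative on $S$ and zero elsewhere, so $S$ is null. Taking all $n$ and a countable dense set of $a$, we obtain (7) by continuity of $H_t$.

Conversely, suppose (7) holds. Then (8) is nonnegative, which finishes the proof if $\Sigma^{-1}$ is bounded. Otherwise, given any effort $E$, let $E^n$ follow $E$ up to $\tau_n$ and $E^*$ afterwards. On $G_n$, the efforts $E^n$ and $E$ have the same realized cost and the same density. In particular $\mathbb P^{E^n}(G_n^c)=\mathbb P^E(G_n^c)$. By (A2) and Hölder's inequality,

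$$J_A(E^*)\le J_A(E^n)\le\mathbb E^E[U^E\mathbf 1_{G_n}]+C\,\mathbb P^E(G_n^c)^{1-1/q}.$$

The right side tends to $J_A(E)$, because $(U^E)^+$ is $\mathbb P^E$-integrable. ∎

## 4 The Principal's Problem

We now replace the terminal payment by its sensitivity as the principal's decision variable.

### 4.1 Reformulation as Stochastic Optimal Control

For $w\in\mathbb R$, consider the problem

$$
\begin{aligned}
(\text{O-P}'_w):\quad\text{minimize}\quad&\mathbb E\Big[\int_0^Te^{-rt}\big(f_P(t,Y_t,p_t)-e^{-r(T-t)}p_t\big)dt+e^{-rT}\big(h_P(Y_T)+h_A^{-1}(h_T)\big)\Big]\\
\text{subject to}\quad&dY_t=(AY_t-E_t^*)\,dt+\Sigma_t\,dB_t,\qquad Y_0=y_0,\\
&dh_t=\big(rh_t-f_A(t,p_t,E_t^*)\big)dt+\zeta_t^{\mathsf T}\Sigma_t\,dB_t,\qquad h_0=w,\\
&E_t^*\in\operatorname*{arg\,max}_{a\in\mathcal E}\ \{\zeta_t^{\mathsf T}a-f_A(t,p_t,a)\}.
\end{aligned}
$$

A control $(p,\zeta,E^*)$ is *feasible* if it obeys these constraints, $p$ is $\mathcal P$-valued, $\Sigma\zeta\in\mathbb H^2$, the variable $\xi=h_T$ satisfies (A2), and

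$$c_T=h_A^{-1}(h_T)-\int_0^Tp_t\,dt \tag{9}$$

is defined and lies in $\mathcal I$. We identify controls, and designs, that agree almost everywhere.

If $\mathcal E$ is convex and $f_A$ is strictly convex in effort, the maximizer is unique and continuous in $(t,p_t,\zeta_t)$. The controls are then just $(p,\zeta)$. Problem (O-P′) of [2] is the case $w=\underline J_A$.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) For every $w$, formula (9) defines a bijection from the feasible controls of $(\text{O-P}'_w)$ onto the admissible IC designs with $J_A(E^*)=w$. It preserves the principal's cost. Consequently,*

$$\inf(\text{O-P})=\inf_{w\le\underline J_A}\ \inf(\text{O-P}'_w).$$

*(ii) If $\mathcal I=\mathbb R$, then $\inf(\text{O-P})=\inf(\text{O-P}'_{\underline J_A})$. When this value is finite, (9) is a bijection between the minimizers of the two problems.*

*Proof.* (i) Take a feasible control and define $c_T$ by (9). Then $\xi=h_T$ satisfies (5). So the design is admissible, its agent's cost is $w$, and by uniqueness in Lemma 1 its sensitivity is $\zeta$. In particular the map is injective. The design is IC by Theorem 1.

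Conversely, the sensitivity of an admissible IC design with agent's cost $w$ satisfies (5) by Lemma 1 and (7) by Theorem 1. It therefore gives a feasible control that is mapped to this design. Substituting (9) into $J_P$ gives the objective of $(\text{O-P}'_w)$ path by path. The IR constraint is $w\le\underline J_A$.

(ii) Given a feasible control with $w<\underline J_A$, keep the processes $(p,\zeta,E^*)$ and raise $h_0$ to $\underline J_A$. This adds the positive constant $e^{rT}(\underline J_A-w)$ to $h_T$. The range of a convex, strictly decreasing function on $\mathbb R$ is an interval unbounded above, so the control remains feasible. The payment (9) falls strictly on every path, and nothing else in $J_P$ changes. Hence the cost does not increase, and it decreases strictly if it was finite. Both claims now follow from (i). ∎

Part (ii) is Theorem 2 of [2]. Part (i) also gives rational controllability in the sense of [2]: the effort specified by any feasible control is a best response to the contract (9).

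*Remark.* A representation such as (3) must be either proved or cited. If $\mathcal E$ is a single point, $\Sigma$ is the identity and $h_A(m)=-m$ on $\mathbb R$, then part (i) is itself that representation.

### 4.2 Scope of the Reformulation

The following two extensions are not used in the proof above.

**Integrable contracts.** Theorems 1 and 2 remain true if (A1) is weakened to $\xi\in L^1(\mathbb P)$, provided the bound in (A2) is imposed whether or not $\Sigma^{-1}$ is bounded. The condition $\Sigma\zeta\in\mathbb H^2$ is then replaced by the condition that $\int_0^\cdot e^{-rt}\zeta_t^{\mathsf T}\Sigma_t\,dB_t$ is defined and is a martingale. When $h_A\le0$, this covers every design with finite agent's cost.

To prove this, put $U=U^{E^*}$ and $U_t=\mathbb E[U\mid\mathcal Y_t]$. Approximate $U$ in $L^1$ by bounded variables. Lemma 1 and Doob's maximal inequality then show that $U_t$ has a continuous version. Let $\sigma_n=T\wedge\inf\{t:|U_t-U_0|\ge n\}$, and apply Lemma 1 to $U_{\sigma_n}$. By optional stopping and uniqueness, the integrands are restrictions of one process $z$, which satisfies (3).

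Now replace $\tau_n$ by $\tau_n\wedge\sigma_n$ in the proof of Theorem 1. For a deviation ending at that time, $L_T$ is $\mathcal Y_{\sigma_n}$-measurable, so $\mathbb E[L_TU]=\mathbb E[L_TU_{\sigma_n}]$. This gives (8), and the remaining steps are unchanged.

**Private information.** The agent of [2] also observes $B$. Suppose that $\mathcal E$ is convex and $f_A$ is strictly convex in effort. Let $(Y,B,E)$ solve (1) in any filtration, and let $\bar E$ be the predictable projection of $E$ on the filtration of $Y$.

The process $Y-\int_0^\cdot(AY_t-\bar E_t)\,dt$ is a continuous martingale in that filtration, with quadratic variation $\int_0^\cdot\Sigma_t^2\,dt$. By Lévy's theorem, $Y$ solves (1) with effort $\bar E$. Remove this drift up to $\tau_n$ by Girsanov's theorem. Uniqueness for the zero-effort equation then shows that $Y$ has the same law as under $\mathbb P^{\bar E}$.

By the conditional Jensen inequality, $\bar E$ costs the agent no more than $E$. When the costs are finite, it costs strictly less unless $E=\bar E$ almost everywhere. Thus extra information creates neither profitable deviations from an IC design nor new best responses of finite cost.

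### 4.3 Separation Principle and LQ Setting

For completeness, we recover the two applications given in [2].

**Corollary 1.** *In Theorem 2, let $\mathcal I=\mathbb R$ and $h_A(m)=\gamma m$ with $\gamma<0$. Let $f_A=f_{A,E}(E)-f_{A,p}(p)$ and $f_P=f_{P,Y}(Y)+f_{P,p}(p)$, with continuous summands. Then $p$ and $(\zeta,E^*)$ can be optimized separately.*

*Proof.* Taking expectations in (5), we find that the objective equals

$$\frac{\underline J_A}{\gamma}+\mathbb E\Big[\int_0^Te^{-rt}\Big(f_{P,Y}(Y_t)-\frac{f_{A,E}(E^*_t)}{\gamma}\Big)dt+e^{-rT}h_P(Y_T)\Big]+\mathbb E\int_0^Te^{-rt}\Big(f_{P,p}(p_t)-e^{-r(T-t)}p_t+\frac{f_{A,p}(p_t)}{\gamma}\Big)dt.$$

Condition (7) and the first expectation do not involve $p$. Neither does feasibility, since $p$ changes $h_T$ by a bounded amount. A deterministic $p$ minimizes the last integrand pointwise. ∎

In the linear quadratic (LQ) setting, $\mathcal I=\mathbb R$ and

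$$h_A(m)=-m,\qquad f_A=\tfrac12E^{\mathsf T}R_tE-\delta_Ap,\qquad f_P=\rho^{\mathsf T}Y+\delta_Pp,\qquad h_P=\rho^{\mathsf T}Y,$$

with $R_t$ continuous, symmetric and positive definite. Here [2] uses the volatility $D_t\operatorname{diag}(Y_t)$, which violates Assumption 1. We therefore argue directly, by the familiar device of passing all risk to a risk-neutral agent (compare [9, Theorem 3.1]). Define

$$\dot K_t+(A-rI)^{\mathsf T}K_t+\rho=0,\quad K_T=\rho,\qquad m_0=-\frac12\int_0^Te^{-rt}K_t^{\mathsf T}R_t^{-1}K_t\,dt.$$

**Proposition 1.** *In the LQ setting, let $\Sigma$ be any Borel matrix function that is locally Lipschitz and of linear growth in $y$, uniformly in $t$. Allow all efforts for which (1) has a solution, and all integrable terminal payments. Suppose that $0\in\mathcal P$, $\delta_P-\delta_A\ge1$ and $R_t^{-1}K_t\in\mathcal E$ for all $t$. Then the principal's minimum cost is $J^*=K_0^{\mathsf T}y_0+m_0-\underline J_A$. It is attained with $p=0$, $\zeta=K$ and $E^*=R^{-1}K$.*

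*Proof.* Itô's formula for $e^{-rt}K_t^{\mathsf T}Y_t$ gives

$$V:=\int_0^Te^{-rt}\rho^{\mathsf T}Y_t\,dt+e^{-rT}\rho^{\mathsf T}Y_T=K_0^{\mathsf T}y_0+\int_0^Te^{-rt}K_t^{\mathsf T}(\Sigma_t\,dB_t-E_t\,dt).$$

The stochastic integral has mean zero, by linear growth. Since $c_T$ cancels in the sum of the two costs,

$$J_P+J_A=K_0^{\mathsf T}y_0+\mathbb E\int_0^Te^{-rt}\Big(\tfrac12E_t^{\mathsf T}R_tE_t-K_t^{\mathsf T}E_t+(\delta_P-\delta_A-e^{-r(T-t)})p_t\Big)dt\ \ge\ K_0^{\mathsf T}y_0+m_0.$$

Equality holds for $p=0$ and $E=R^{-1}K$. Thus IR implies $J_P\ge J^*$.

Now take $p=0$ and $c_T=e^{rT}(J^*-V)$. Then $J_P=J^*$ under every effort. Hence $E^*=R^{-1}K$ minimizes $J_A$, with value $\underline J_A$. The formula for $V$ shows that (5) holds with $\zeta=K$. ∎

## 5 Case Study: One Node with Nonnegative Payments

We show that part (ii) of Theorem 2 can fail when $\mathcal I=\mathbb R_+$. Rents of this kind are well known in contracting with limited liability [12, 14].

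Take $N=T=1$, $A=r=0$, $\Sigma=1$, $\mathcal E=[0,1]$, $\mathcal P=\{0\}$ and $\underline J_A=0$. For $\rho>0$, let

$$f_A=\tfrac12E^2-p,\qquad h_A(m)=-m\quad(m\ge0),\qquad f_P=\rho Y+p,\qquad h_P=\rho Y.$$

These data satisfy our assumptions and those of [2].

First let $w=0$. Comparing an IC design with zero effort gives $0\le-\mathbb E^0c_T$, so $c_T=0$. Then $J_A(E^*)=0$ forces $E^*=0$, and the principal's cost is $2\rho y_0$.

Next let $w=-1$, and put

$$\tau=1\wedge\inf\{t:Y_t-y_0+t/2\ge1\},\qquad\zeta=E^*=\mathbf 1_{[0,\tau]}.$$

Condition (7) holds, and $h_1=-1+\tau/2+Y_\tau-y_0\le0$. So the control is feasible, and the corresponding design is IC and IR. We have

$$\mathbb Ec_T=1+\tfrac12\mathbb E\tau\le\tfrac32,\qquad\mathbb EY_t=y_0-\mathbb E[t\wedge\tau].$$

The principal's cost is therefore at most $2\rho y_0-\rho\,\mathbb E\tau+\frac32$. The number $\mathbb E\tau$ is positive and does not depend on $\rho$. For large $\rho$, this design is strictly better than every IC design with $w=\underline J_A$.

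Hence Lemma 1 and Theorem 2 of [2] do not hold as written if $c_T\ge0$ is enforced. In that case, part (i) of our Theorem 2 is the correct statement.

## 6 Conclusion

Under Assumptions 1 and 2, the reformulation of Chen, Zhu and Başar for admissible contracts follows from projecting the agent's realized cost onto stochastic integrals. Orthogonality of the residual to likelihood ratios yields both the incentive condition and the form of the contract. The participation constraint binds when terminal payments may have either sign, and it may be slack when they must be nonnegative. The argument relies on effort changing the law of the risk by an equivalent change of measure, so it does not address control of the volatility.

## References

1. Bismut, J.-M.: Martingales, the Malliavin calculus and hypoellipticity under general Hörmander's conditions. Z. Wahrsch. Verw. Gebiete 56, 469–505 (1981)
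2. Chen, J., Zhu, Q., Başar, T.: Dynamic contract design for systemic cyber risk management of interdependent enterprise networks. arXiv:1908.04431
3. Chiusolo, A., Hubert, E.: A new approach to principal-agent problems with volatility control. arXiv:2407.09471
4. Cvitanić, J., Possamaï, D., Touzi, N.: Dynamic programming approach to principal-agent problems. Finance Stoch. 22, 1–37 (2018)
5. Ekren, I., Nadtochiy, S.: Optimal contract design without martingale representation. arXiv:2612.40115
6. Fujisaki, M., Kallianpur, G., Kunita, H.: Stochastic differential equations for the non linear filtering problem. Osaka J. Math. 9, 19–40 (1972)
7. Holmström, B., Milgrom, P.: Aggregation and linearity in the provision of intertemporal incentives. Econometrica 55, 303–328 (1987)
8. Hu, K., Ren, Z., Touzi, N.: Continuous-time principal-agent problem in degenerate systems. arXiv:1910.10527
9. Huang, Y., Touzi, N.: Backward SDE characterization of the finite horizon principal-agent problem. arXiv:2608.22818
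10. Léonard, C.: Girsanov theory under a finite entropy condition. arXiv:1101.3958
11. Miller, C.W., Yang, I.: Optimal dynamic contracts for a large-scale principal-agent hierarchy: a concavity-preserving approach. arXiv:1506.05497
12. Possamaï, D., Touzi, N.: Is there a golden parachute in Sannikov's principal-agent problem? arXiv:2007.05529
13. Revuz, D., Yor, M.: Continuous Martingales and Brownian Motion, 3rd edn. Springer (1999)
14. Sannikov, Y.: A continuous-time version of the principal-agent problem. Rev. Econ. Stud. 75, 957–984 (2008)
15. Schättler, H., Sung, J.: The first-order approach to the continuous-time principal-agent problem with exponential utility. J. Econ. Theory 61, 331–371 (1993)
16. Sung, J., Zhang, J., Zhu, Z.: A general model for continuous time principal-agent problem under hidden action. arXiv:2607.17212
17. Williams, N.: On dynamic principal-agent problems in continuous time. Working paper, University of Wisconsin–Madison (2008)
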